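# A Sharp Entropy Threshold for Painlevé-Kuratowski Convergence in Strong Vector Quasi-Equilibrium Problems without Local Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study generalized strong vector quasi-equilibrium problems with domination structure and continuous data on a compact convex subset $A$ of a $p$-Banach space, $0<p<1$. Suppose that $A$ can be covered by $\exp\exp(C\varepsilon^{-\beta})$ balls of radius $\varepsilon$. We prove that if $\beta<1$, then $A$ is locally convex. It follows that $A$ is an absolute retract, that every problem on $A$ has finite-dimensional approximations with Painlevé-Kuratowski convergent solution sets, and that the gap function hypothesis $(H_g)$ characterizes convergence when the limit constraint is constant. For $\beta=1$ we construct one set on which all four conclusions fail. Thus $\beta=1$ is also the exact exponent at which compact convex sets that are not absolute retracts appear.

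**Keywords:** strong vector quasi-equilibrium problem; Painlevé-Kuratowski convergence; gap function; metric entropy; quasi-Banach space; absolute retract

**Mathematics Subject Classification:** 49J53; 46A16; 46A55; 54C55

## 1 Introduction

Strong vector quasi-equilibrium problems with a domination structure were studied by Fu and Wang [10]. In [3], Bantaojai and Wangkeeree considered the convergence of their solution sets under continuous convergence of the data. The lower part of the convergence is treated there through a gap function hypothesis $(H_g)$, which descends from Zhao [22] and Kien [14]. The feasible set in [3] is a compact convex subset of a metric linear space, and local convexity is not imposed on it. This raises two questions. Do finite-dimensional approximating problems exist? Does $(H_g)$ still govern convergence?

The first question belongs to an old circle of problems. In [9], Dugundji showed that convex subsets of locally convex metric spaces are absolute retracts (ARs). In [15], Klee introduced admissibility, that is, approximability of the identity by finite-dimensional maps. In [21], Roberts found a compact convex set that is not locally convex, but his set turned out to be an AR (see [19]). In [4], Cauty constructed a metric linear space that is not an AR. To our knowledge, the compact convex case has remained open in the published literature. See [6] for the relation of the AR property to selections, and [11] for recent work on Roberts' phenomenon in Orlicz spaces.

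We show that in $p$-Banach spaces these questions share one threshold, which depends only on covering numbers. If $\log\log\operatorname{cov}(A,\varepsilon)=O(\varepsilon^{-\beta})$ with $\beta<1$, then $A$ is locally convex, whatever the ambient space. For continuous data both questions then have positive answers, the second for constant limit constraints. At $\beta=1$ there is a set for which both answers are negative and which is not an AR.

The positive result combines concentration of measure with a doubling argument. Doubling also underlies Kalton's theorem that a quasi-Banach space of type greater than one is locally convex [12]. The counterexample uses logarithmic quasi-linear maps in the manner of Ribe [20] and Roberts [21]. Its topological part uses $K$-theory with finite coefficients, an idea that goes back to Dranishnikov [7], on whose work Cauty's example rests; quotients by compact groups appear in this context in [8]. To reach the critical exponent we need polynomial bounds on dimensions. We therefore build an explicit compactum from roots of line bundles and do not use those results.

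Section 2 fixes notation and recalls the facts we use. Section 3 treats $\beta<1$. Section 4 treats $\beta=1$ and ends with the combined statement, Corollary 4.9.

## 2 Preliminaries

Throughout, $0<p<1$ and $X$ is a real $p$-Banach space, so that $\|x+y\|^p\le\|x\|^p+\|y\|^p$. By the Aoki-Rolewicz theorem [13], a quasi-norm satisfying $q(x+y)\le 2^{1/p-1}(q(x)+q(y))$ is equivalent to a $p$-norm. Let $A\subset X$ be nonempty, compact and convex. We write $\operatorname{cov}(A,\varepsilon)$ for the least number of closed $\varepsilon$-balls covering $A$.

**Definition 2.1.** For $\beta>0$, the set $A$ satisfies $(E_\beta)$ if, for some $C$,
$$\operatorname{cov}(A,\varepsilon)\le\exp\exp(C\varepsilon^{-\beta})\qquad(0<\varepsilon\le1).$$
It is *locally convex* if each of its points has a base of convex relative neighborhoods.

**Lemma 2.2** ([16, 9]). *A locally convex $A$ is affinely homeomorphic to a compact convex subset of a Hausdorff locally convex space, and it is an AR.*

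A *constraint map* is a continuous map $K:A\to2^A$ with nonempty compact convex values. It is *finite-dimensional* if all its values lie in one finite-dimensional subspace. Put $\tilde K=\{x\in A:x\in K(x)\}$.

Let $E$ be a compact metric space and $Z$ a metric linear space. For $x\in A$, let $P(x)\subset Z$ be a proper closed convex cone and let $e(x)\in\operatorname{int}P(x)$. Given $T:A\to2^E$ and $f:E\times A\times A\to2^Z$, the problem of [3] is

> (GSVQEP) Find $x\in\tilde K$ such that every $y\in K(x)$ admits $t\in T(x)$ with $f(t,x,y)\subset P(x)$.

Its solution set is denoted by $S$. We say that the problem has *continuous data* if $K$ is a constraint map, $T$ and $f$ are continuous with nonempty compact values, and the scalarization $\xi_e(x,z)=\inf\{r:z\in re(x)-P(x)\}$ of [5] is continuous. In this case put
$$G(x,y)=-\min_{t\in T(x)}\ \max_{z\in f(t,x,y)}\xi_e(x,-z),\qquad g(x)=\min_{y\in K(x)}G(x,y).$$
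Both functions are continuous by Berge's theorem, and $S=\{x\in\tilde K:g(x)\ge0\}$. The order of $t$ and $y$ here follows the statement of the problem. The gap function in [3] has the opposite order; the two agree when $T$ is single-valued.

An *approximating sequence* is a sequence of constraint maps $K_n:A\to2^A$ converging continuously to $K$. Since $A$ is compact, this means that $K_n(x)\to K(x)$ in the Hausdorff distance, uniformly in $x$. We define $\tilde K_n$, $g_n$ and $S_n$ by replacing $K$ with $K_n$ and keeping $T,f,P$. Painlevé-Kuratowski convergence, written $S_n\to S$, means $\limsup S_n\subset S\subset\liminf S_n$. The hypothesis in question is

> $(H_g)$ For every neighborhood $U$ of $0$ there are $\alpha>0$ and $n_0$ such that $g_n\le-\alpha$ on $\tilde K_n\setminus(S_n+U)$ for all $n\ge n_0$.

**Lemma 2.3.** *For continuous data and any approximating sequence, $x_n\to x$ implies $g_n(x_n)\to g(x)$. Moreover, $\limsup S_n\subset S$.*

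*Proof.* The first claim follows from the uniform continuity of $G$ and the convergence $K_n(x_n)\to K(x)$. The second follows from the first and from $\limsup\tilde K_n\subset\tilde K$. □

The next example explains why we test $(H_g)$ only for constant limit constraints.

**Example 2.4.** Let $A=[0,1]$, $f\equiv\{0\}$, $K(x)=\{x\}$ and $K_n(x)=\{(1-1/n)x\}$. Then $(H_g)$ holds vacuously, while $S_n=\{0\}$ and $S=A$.

In Section 4 we use complex $K$-theory modulo 2 on compact Hausdorff pairs,
$$h^*(W,W_0)=KU^*\big((W,W_0)\times(\mathbb{RP}^2,*)\big).$$
This is a module over $KU^0(W)$, and it is annihilated by $2$ [1]. It inherits exactness, strong excision and continuity under inverse limits from $KU^*$, together with the following properties [2].

- **(K1)** $h^*(W\times\mathbb{CP}^{n-1})=h^*(W)[t]/(t^n)$, where $1+t$ is the tautological line bundle, and $h^*(\mathrm{pt})=\mathbb Z/2$.
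- **(K2)** The kernel of pullback to the sphere bundle of a sum of complex line bundles $\ell_i$ is the image of multiplication by $\prod(1-[\ell_i])$.
- **(K3)** For a finite covering $\pi$, the transfer satisfies $\pi_*\pi^*a=[\pi_*\mathbb C]\,a$.

Properties (K2) and (K3) also hold for pairs.

## 3 Main Results

We first show that long random averages in a set of small entropy concentrate. The point at which they concentrate need not be their expectation.

**Lemma 3.1.** *Let $D$ be a symmetric compact convex subset of the unit ball of $X$. Let $U=\sum\lambda_i\omega_i$ be a finite convex combination of independent $D$-valued random variables with finite ranges, with all $\lambda_i\le1/n$. If $\log\operatorname{cov}(D,\varepsilon)\le n\varepsilon^2/2$, then there is $c\in X$ with*
$$\mathbb P\big(\|U-c\|>3^{1/p}\varepsilon\big)\le e^{-n\varepsilon^2/2}.$$

*Proof.* Since $U\in D$, there is $c$ such that the set $\Gamma$ of outcomes $\omega=(\omega_i)$ with $\|U-c\|\le\varepsilon$ has probability at least $e^{-n\varepsilon^2/2}$. Put
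$$H(\omega)=\min_{\omega'\in\Gamma}\ \sum_{i:\,\omega_i\ne\omega_i'}\lambda_i .$$
Changing $\omega_i$ changes $H$ by at most $\lambda_i$, and $\sum\lambda_i^2\le1/n$. By the bounded differences inequality [18], each of the events $H-\mathbb EH\ge s$ and $\mathbb EH-H\ge s$ has probability at most $e^{-2ns^2}$. As $H=0$ on $\Gamma$, we get $\mathbb EH\le\varepsilon/2$. Hence $\mathbb P(H>\varepsilon)\le e^{-n\varepsilon^2/2}$.

If $H(\omega)\le\varepsilon$, then $U(\omega)-U(\omega')\in2\varepsilon D$ for some $\omega'\in\Gamma$. Therefore $\|U(\omega)-c\|^p\le(2\varepsilon)^p+\varepsilon^p\le3\varepsilon^p$. □

**Theorem 3.2.** *Suppose that $A$ satisfies $(E_\beta)$ with $\beta<1$. Then for every $\varepsilon>0$ there is $\delta>0$ such that*
$$\operatorname{conv}\{x\in A-A:\|x\|\le\delta\}\subset\{x:\|x\|\le\varepsilon\}.\tag{3.1}$$
*In particular, $A$ is locally convex and is an AR.*

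*Proof.* The set $D=A-A$ satisfies $(E_\beta)$, because $\operatorname{cov}(D,2^{1/p}\varepsilon)\le\operatorname{cov}(A,\varepsilon)^2$. After rescaling, $D$ lies in the unit ball. Put $\varepsilon_k=Bk^{-1/\beta}$. If the constant $B$ is large enough, then for all large $k$
$$\log\operatorname{cov}(D,\varepsilon_k)\le e^{k/2}\le2^k\varepsilon_k^2/2 .$$

Let $b$ be the barycenter of a finitely supported probability measure $\mu$ on $\{x\in D:\|x\|\le\delta\}$. Let $X_1,X_2,\dots$ be independent, where $X_i$ is the mean of $2^i$ independent samples from $\mu$. These variables lie in a finite-dimensional space. By Chebyshev's inequality and the Borel-Cantelli lemma, $X_i\to b$ almost surely.

Estimating the increments $X_{i+1}-X_i$ one at a time would lose too much in the $p$-triangle inequality. We treat $k$ of them at once. Put
$$U=\frac1k\sum_{i=k}^{2k-1}X_i,\qquad U'=\frac1k\sum_{i=k+1}^{2k}X_i .$$
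Then $X_{2k}-X_k=k(U'-U)$, and $U'$ has the law of the mean of two independent copies of $U$.

Apply Lemma 3.1 to $U$ with $n=2^k$, and let $c$ be the resulting point. If two copies of $U$ are within $3^{1/p}\varepsilon_k$ of $c$, their mean is within $6^{1/p}\varepsilon_k$ of $c$. Thus, outside an event of probability at most $3\exp(-2^k\varepsilon_k^2/2)$,
$$\|X_{2k}-X_k\|^p\le9(k\varepsilon_k)^p .$$

Use this for $k=2^j$ with $j\ge j_0$. For large $j_0$, chosen independently of $\mu$, the exceptional probabilities have sum less than $1$. Hence some outcome satisfies all these inequalities and $X_i\to b$. Since $\|X_k\|^p\le2^{k(1-p)}\delta^p$, we obtain
$$\|b\|^p\le2^{2^{j_0}(1-p)}\delta^p+9B^p\sum_{j\ge j_0}2^{jp(1-1/\beta)} .$$
The series converges because $\beta<1$. Choosing first $j_0$ and then $\delta$ proves (3.1).

By (3.1), the convex hull of the $\delta$-ball of $A$ about any point lies in the $\varepsilon$-ball about that point. So $A$ is locally convex, and Lemma 2.2 applies. □

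**Example 3.3.** Let $\alpha>1$, and suppose that for each $n\ge2$ the set $A$ lies within $C(\log n)^{-\alpha}$ of an $n$-dimensional subspace. A volume comparison in that subspace gives $\operatorname{cov}(A,C'\varepsilon)\le(C'/\varepsilon)^n$ with $\log n=O(\varepsilon^{-1/\alpha})$. So $(E_{1/\alpha})$ holds. This covers every compact convex subset of $L_p[0,1]$ that is uniformly approximated at some rate $n^{-s}$, $s>0$, by step functions on $n$ equal intervals.

**Theorem 3.4.** *Suppose that $A$ satisfies $(E_\beta)$ with $\beta<1$. Then every (GSVQEP) on $A$ with continuous data has an approximating sequence of finite-dimensional constraint maps such that $S_n\to S$.*

*Proof.* Take $\delta$ from (3.1) for $\varepsilon=1/n$, and put $\delta'=2^{-1/p}\delta$. Choose $r\le1/n$ so that $K(x)$ and $K(x')$ are within Hausdorff distance $\delta'$ whenever $\|x-x'\|\le r$. Choose a finite set $\{x_i\}\subset A$ whose open $r$-balls cover $A$, and such that those centered in $S$ cover $S$.

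Let $(\psi_i)$ be a partition of unity subordinate to these balls with $\psi_i(x_i)=1$. Let $Q_i\subset K(x_i)$ be a polytope that is $\delta'$-dense in $K(x_i)$ and contains $x_i$ if $x_i\in S$. Define
$$K_n(x)=\sum_i\psi_i(x)Q_i .$$
This is a finite-dimensional constraint map. If $\psi_i(x)>0$, then $Q_i$ and $K(x)$ are within Hausdorff distance $\delta$. By (3.1) and the convexity of $K(x)$, the sets $K_n(x)$ and $K(x)$ are within Hausdorff distance $1/n$.

If $x_i\in S$, then $x_i\in K_n(x_i)\subset K(x_i)$, so $x_i\in S_n$. Hence $S\subset\liminf S_n$. Lemma 2.3 gives the other inclusion. □

**Theorem 3.5.** *Suppose that $A$ satisfies $(E_\beta)$ with $\beta<1$, that the data are continuous, and that $K(x)\equiv K_0$. Then, for every approximating sequence, $S_n\to S$ if and only if $(H_g)$ holds.*

*Proof.* By Theorem 3.2 and Lemma 2.2, we may regard $A$ as a subset of a locally convex space. Let $c\in K_0$, and let $B$ be a closed convex neighborhood of $c$ in $A$. For large $n$, the map $x\mapsto K_n(x)\cap B$ on $B$ has closed graph and nonempty convex values. It has a fixed point by the Kakutani-Fan-Glicksberg theorem. So there are $x_n\in\tilde K_n$ with $x_n\to c$.

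Assume $(H_g)$ and let $c\in S$. Then $g_n(x_n)\to g(c)\ge0$. For each $U$, this forces $x_n\in S_n+U$ for large $n$. Hence $c\in\liminf S_n$, and $S_n\to S$ by Lemma 2.3.

Conversely, suppose that $(H_g)$ fails for some $U$. Along a subsequence there are $x_n\in\tilde K_n\setminus(S_n+U)$ with $x_n\to x$ and $\liminf g_n(x_n)\ge0$. Then $x\in S$ but $x\notin\liminf S_n$. □

## 4 Painlevé-Kuratowski convergence at the critical exponent

We now construct a set satisfying $(E_1)$ on which the conclusions of Section 3 fail. It will be the closed convex hull of $0$ and a copy of a compactum $\Omega$. Topology will force every continuous approximation of the points of $\Omega$ by measures on a finite set to use widely spread measures. The quasi-norm will keep such measures far from the points they are meant to approximate.

Fix the parameters
$$L_k=2^{k+8},\quad N_k=2^{L_k},\quad m_k=N_{k+1}^4,\quad M_k=m_0\cdots m_k,\quad \gamma_k=\frac1{100m_k},\quad\rho_k=4^{-N_k}\gamma_k .$$
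Then $N_{k+1}=N_k^2$ and $M_k\le N_k^{16}$.

### 4.1 A compactum that needs many atoms

For $k\ge0$, let $\Sigma_k$ be the unit sphere of $\mathbb C^{2M_k}$. The compact group
$$\mathbb G=\{(z_k)_{k\ge0}:\ |z_k|=1,\ z_k^{m_k}=z_{k-1}\text{ for }k\ge1\}$$
acts coordinatewise on $\prod\Sigma_k$. Put
$$\Omega=\Big(\prod_{k\ge0}\Sigma_k\Big)\Big/\mathbb G,\qquad B_k=(\Sigma_0\times\dots\times\Sigma_k)/\mathbb G .$$
Then $\Omega=\varprojlim B_k$. We write $(u_j)$ for a representative of $u\in\Omega$. The pseudometrics
$$d_k(u,v)=\min_{z\in\mathbb G}\ \max_{j\le k}|u_j-z_jv_j|$$
increase with $k$ and define the topology of $\Omega$. Let $H_k$ be the line bundle with fiber $\mathbb Cu_k$, and put $\alpha_k=[H_k]-1$.

**Lemma 4.1.** *The class $\alpha_0^{m_0}$ does not annihilate $h^*(\Omega)$.*

*Proof.* By (K1), it does not annihilate $h^*(B_0)$, since $B_0=\mathbb{CP}^{2m_0-1}$. By continuity, it suffices to show that each map $h^*(B_{k-1})\to h^*(B_k)$ is injective.

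The assignment $u_k^{\otimes m_k}\mapsto u_{k-1}$ identifies $B_k$ with the circle bundle of $\operatorname{Hom}(H_k^{\otimes m_k},H_{k-1})$ over $B_{k-1}\times\mathbb{CP}^{2M_k-1}$. Up to a unit, its Euler class is $(1+t)^{m_k}-1-\alpha_{k-1}$. Since $m_k$ is a power of $2$, this class acts on $h^*$ as $t^{m_k}-\alpha_{k-1}$. By (K1) and (K2), the module
$$h^*(B_{k-1})[t]\big/\big(t^{2M_k},\ t^{m_k}-\alpha_{k-1}\big)$$
injects into $h^*(B_k)$. The first relation follows from the second, because $\alpha_{k-1}^{2M_{k-1}}=0$. The second relation is monic in $t$, so $h^*(B_{k-1})$ injects into this module. □

For a compact space $R$ and $a\in KU^0(R)$, let $\iota(R,a)$ be the least $m$ such that the pullback of $a^m$ annihilates $h^*(W,W_0)$ for every compact pair $(W,W_0)$ and every map $W\to R$. We use the same letter for a class and its pullbacks. The index $\iota$ does not increase under pullback. Part (ii) below is an explicit instance of the nilpotent descent studied in [17].

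**Lemma 4.2.**

(i) *If $R=R_1\cup R_2$ with $R_1,R_2$ closed, then $\iota(R,a)\le\iota(R_1,a)+\iota(R_2,a)$.*

(ii) *If $R'\to R$ is a $c$-sheeted covering, then $\iota(R,a)\le c^2\,\iota(R',a)$.*

*Proof.* (i) Let $W_i$ be the preimage of $R_i$, let $n_i=\iota(R_i,a)$, and let $b\in h^*(W,W_0)$. The class $a^{n_1}b$ vanishes on $(W_1\cup W_0,W_0)$. It therefore comes from $h^*(W,W_1\cup W_0)$. By excision, this is the group of a pair with total space $W_2$, so $a^{n_2}$ annihilates it.

(ii) For a covering of odd degree, $[\pi_*\mathbb C]$ is an odd integer plus a nilpotent class. By (K3), pullback is injective on $h^*$, also after any base change. So $\iota(R,a)\le\iota(R',a)$ in this case.

Next consider a double covering, with associated complex line bundle $\ell$. The space $R''=R'\times_{\mathbb Z/2}S^3$ is the sphere bundle of $\ell\oplus\ell$. Its Euler class is $(1-[\ell])^2=2(1-[\ell])$. Hence $\iota(R,a)\le\iota(R'',a)$ by (K2). Let $s_1,\dots,s_4$ be the coordinates of $S^3$. The four closed sets $\{|s_i|\ge1/2\}$ cover $R''$, and on each of them the projection to $R$ lifts to $R'$. By (i), $\iota(R,a)\le4\,\iota(R',a)$.

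In general, let $\hat R\to R$ be the associated principal bundle of the symmetric group on $c$ letters. Let $Q$ be a Sylow $2$-subgroup, and let $Q_1\subset Q$ be the stabilizer of a letter. The covering $\hat R/Q\to R$ has odd degree. The covering $\hat R/Q_1\to\hat R/Q$ is a composite of $j$ double coverings, where $2^j=[Q:Q_1]\le c$. Finally, $\hat R/Q_1\to R$ factors through $R'$. Thus $\iota(R,a)\le4^j\iota(R',a)\le c^2\iota(R',a)$. □

Call a finite set $\tau\subset\Omega$ *thin* if, for every $k\ge1$, it contains at most $N_k$ points with pairwise $d_k$-distances greater than $\rho_k$.

**Proposition 4.3.** *Let $V\subset\Omega$ be finite. There is no continuous map $u\mapsto\lambda_u$ from $\Omega$ to the probability measures on $V$ such that each $\operatorname{supp}\lambda_u$ is thin and lies within $d_0$-distance $\gamma_0/2$ of $u$.*

*Proof.* Let $\mathcal C_k$ be the simplicial complex of thin subsets of $V$ with $d_k$-diameter at most $\gamma_k$. We regard its points as probability measures. We have $\mathcal C_{k+1}\subset\mathcal C_k$, and $\mathcal C_k=V$ for large $k$.

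*Step 1: line bundles.* For $\lambda\in\mathcal C_k$, choose representatives of the points of its support that lie within $\gamma_k$ of one of them, $u$, in all coordinates $j\le k$. The matrix $\sum_v\lambda(v)v_kv_k^*$ has trace $1$ and top eigenvalue at least $1-\gamma_k^2$. Its top eigenspace therefore defines a line bundle $\ell_k$ on $\mathcal C_k$. Some unit vector $b$ in the fiber is within $2\gamma_k$ of some $v_k$, and hence within $4\gamma_k$ of all of them.

For $k\ge1$, consider
$$\sum_v\lambda(v)\langle b,v_k\rangle^{m_k}\,v_{k-1},$$
where the inner product is linear in the first variable. This vector is independent of the representatives and is homogeneous of degree $m_k$ in $b$. For the above $b$, it lies within $(4m_k+1)\gamma_k\le0.05$ of $u_{k-1}$. Its projection onto the fiber of $\ell_{k-1}$ is therefore nonzero. So $\ell_k^{\otimes m_k}\cong\ell_{k-1}$ on $\mathcal C_k$. With $a_k=[\ell_k]-1$, this gives
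$$a_{k-1}\equiv a_k^{m_k}\pmod 2\quad\text{on }\mathcal C_k.\tag{4.1}$$

*Step 2: $\iota(\mathcal C_k,a_k)\le m_k$ for every $k$.* This is clear for large $k$. Assume it for $k+1$. Then $\iota(\mathcal C_{k+1},a_k)\le1$ by (4.1).

Write $N=N_{k+1}$ and $r_s=4^s\rho_{k+1}$. For a simplex $\tau$ of $\mathcal C_k$, let $c_s$ be the largest size of a subset with pairwise $d_{k+1}$-distances greater than $r_s$. Since $N\ge c_0\ge\dots\ge c_N\ge1$, we have $c_s=c_{s+1}=c$ for some $s<N$. Then $\tau$ lies within $r_s$ of $c$ of its points that are more than $4r_s$ apart. So $d_{k+1}\le2r_s$ is an equivalence relation on $\tau$ with $c$ classes, and each class is a simplex of $\mathcal C_{k+1}$. Color $\tau$ by one such pair $(s,c)$. There are at most $N^2$ colors.

Let $R_{s,c}$ be the subcomplex of the barycentric subdivision spanned by the simplices of color $(s,c)$. If $\tau\subset\tau'$ both have this color, inclusion gives a bijection between their classes. Consider the pairs $(\tau,\kappa)$, where $\tau$ has color $(s,c)$ and $\kappa$ is a class of $\tau$, ordered by inclusion in both entries. Their order complex $R'_{s,c}$ is a $c$-sheeted covering of $R_{s,c}$.

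Since $\kappa\subset\tau$, the order-preserving maps $(\tau,\kappa)\mapsto\tau$ and $(\tau,\kappa)\mapsto\kappa$ induce homotopic maps into $\mathcal C_k$. The second takes values in $\mathcal C_{k+1}$. Hence $\iota(R'_{s,c},a_k)\le1$, and Lemma 4.2(ii) gives $\iota(R_{s,c},a_k)\le N^2$.

For each color, take the closed set of points of the subdivision at which that color has total barycentric weight at least $N^{-2}$. These sets cover $\mathcal C_k$, and each deforms into the corresponding $R_{s,c}$. By Lemma 4.2(i), $\iota(\mathcal C_k,a_k)\le N^4=m_k$.

*Step 3: conclusion.* A map as in the statement sends $\Omega$ into $\mathcal C_0$. The fiber of $\ell_0$ at $\lambda_u$ is not orthogonal to $u_0$, so $\ell_0$ pulls back to a bundle isomorphic to $H_0$. By Step 2, $\alpha_0^{m_0}$ annihilates $h^*(\Omega)$. This contradicts Lemma 4.1. □

### 4.2 The convex set

Let $\mathcal M$ be the space of finitely supported signed measures on $\Omega$, with the total variation norm $\|\cdot\|_1$. Let $\Delta$ consist of the positive measures in $\mathcal M$ of mass at most $1$, and let $\Delta(V)$ consist of those supported in $V$. We write $B_k(u,r)$ for a closed $d_k$-ball.

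For $k\ge1$, $1\le i\le L_k$ and a positive $\sigma\in\mathcal M$, put $r_{k,i}=4^{-i}\rho_k$ and
$$\sigma_{k,i}(u)=\int\min\Big\{1,\ \Big(2-\frac{d_k(u,v)}{r_{k,i}}\Big)_+\Big\}\,d\sigma(v).$$
This lies between $\sigma(B_k(u,r_{k,i}))$ and $\sigma(B_k(u,2r_{k,i}))$. Let $\vartheta_k(s)=(1+L_k^{-1}\log_2s)_+$ on $[0,1]$, so that $\vartheta_k$ vanishes on $[0,1/N_k]$. For $\sigma\ne0$, define
$$\theta_k^\sigma(u)=\frac1{L_k}\sum_{i=1}^{L_k}\vartheta_k\Big(\frac{\sigma_{k,i}(u)}{\|\sigma\|_1}\Big),\qquad\Theta_k^\sigma=\prod_{j\ge k}\theta_j^\sigma .$$
For $\nu\in\mathcal M$, put $\Phi_k\nu=\Theta_k^{|\nu|}\,\nu$, with $\Phi_k0=0$. The map $\Phi_k$ is homogeneous and fixes every Dirac measure $\delta_u$.

The function $\theta_k^\sigma$ takes values in $[0,1]$ and is $(N_k^3/\rho_k)$-Lipschitz for $d_k$. Moreover,
$$\theta_k^\sigma(u)>0\quad\Longrightarrow\quad\sigma\big(B_k(u,\rho_k/2)\big)>\|\sigma\|_1/N_k.\tag{4.2}$$
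Hence $\{\theta_k^\sigma>0\}$ contains at most $N_k$ points with pairwise $d_k$-distances greater than $\rho_k$. In particular, the support of $\Phi_1\nu$ is always thin.

**Lemma 4.4.** *For all $\nu,\nu'\in\mathcal M$,*
$$\|\Phi_k(\nu+\nu')-\Phi_k\nu-\Phi_k\nu'\|_1\le\frac{18}{L_k}\big(\|\nu\|_1+\|\nu'\|_1\big).$$

*Proof.* Let $0\le\tau\le\sigma$, with $\|\sigma\|_1=1$ and $t=\|\tau\|_1>0$. Define $\tilde\theta$ like $\theta_k^\tau$, but without dividing by $t$. Then $\tilde\theta\le\theta_k^\tau$, $\tilde\theta\le\theta_k^\sigma$, and
$$\int(\theta_k^\tau-\tilde\theta)\,d\tau\le\frac{t\log_2(1/t)}{L_k}\le\frac1{L_k}.$$

If $u\in B_k(v,r/2)$, then $B_k(v,r/2)\subset B_k(u,r)$. With $r=r_{k,i}$ and $i<L_k$, this gives
$$\int\frac{\sigma_{k,i+1}}{\tau_{k,i}}\,d\tau\le\int\!\!\int_{B_k(v,r/2)}\frac{d\tau(u)}{\tau(B_k(u,r))}\,d\sigma(v)\le1 .$$
Also $\vartheta_k(s)-\vartheta_k(s')\le s/(L_ks')$. Pair the term $i+1$ of $\theta_k^\sigma$ with the term $i$ of $\tilde\theta$. The unpaired terms contribute at most $1/L_k$, so $\int(\theta_k^\sigma-\tilde\theta)\,d\tau\le2/L_k$. Therefore $\int|\theta_k^\sigma-\theta_k^\tau|\,d\tau\le3/L_k$.

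Summing over the factors of $\Theta_k$ and using homogeneity, we obtain
$$\|\Phi_k\nu-\Theta_k^\sigma\nu\|_1\le6\|\sigma\|_1/L_k\qquad\text{whenever }|\nu|\le\sigma .$$
Apply this to $\nu$, $\nu'$ and $\nu+\nu'$ with $\sigma=|\nu|+|\nu'|$. □

Put $\Lambda_1=2/\gamma_0$ and $\Lambda_{k+1}=\Lambda_k+N_k^3/\rho_k$. Each of the $k$ terms of $\Lambda_k$ is at most $200N_k^24^{N_k}m_{k-1}$. Hence
$$\Lambda_k\rho_k\le2k/N_k^2\le1/L_k.\tag{4.3}$$
Let $\mathcal G_k$ be the set of functions $\varphi:\Omega\to[-1,1]$ that are $\Lambda_k$-Lipschitz for $d_{k-1}$. Define
$$[\nu]_k=\sup_{\varphi\in\mathcal G_k}\Big|\int\varphi\,d\nu\Big|,\qquad s_k(\nu)=[\Phi_k\nu]_k .$$
Since $\Phi_k\nu=\theta_k^{|\nu|}\Phi_{k+1}\nu$ and $\theta_k^\sigma\mathcal G_k\subset\mathcal G_{k+1}$, we have $s_k\le s_{k+1}$. Finally, set
$$q(\nu)=\inf\Big\{\sum_{k\ge1}\Big(s_k(\nu_k)+\frac{\|\nu_k\|_1}{L_k}\Big):\ \nu=\sum_{k\ge1}\nu_k\ \text{(a finite sum)}\Big\}.$$

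**Lemma 4.5.** *The function $q$ is a quasi-norm, equivalent to a $p$-norm for every $p<1$. For $\mu,\mu'\in\Delta$,*
$$q(\mu-\mu')\le[\Phi_k\mu-\Phi_k\mu']_k+38/L_k\qquad(k\ge1),\tag{4.4}$$
$$q(\mu-\mu')\le1/2500\quad\Longrightarrow\quad[\Phi_1\mu-\Phi_1\mu']_1<1/2.\tag{4.5}$$

*Proof.* Clearly $q$ is homogeneous. Replacing the weights $1/L_k$ by $C/L_k$ gives an equivalent function. By Lemma 4.4, that function has quasi-triangle constant $1+18/C$, which is arbitrarily close to $1$.

We claim that
$$s_j(\nu)\le(L_j+54)\,q(\nu)+36\|\nu\|_1/L_j.\tag{4.6}$$
First let $\nu=\sum_{k\ge j}\nu_k$, and put $\tau_k=\sum_{i\ge k}\nu_i$. Lemma 4.4 and the monotonicity of $s_k$ give
$$s_k(\tau_k)\le s_k(\nu_k)+s_{k+1}(\tau_{k+1})+\frac{18}{L_k}\big(\|\nu_k\|_1+\|\tau_{k+1}\|_1\big).$$
Here $\|\tau_{k+1}\|_1\le\|\nu\|_1+\sum_{i\le k}\|\nu_i\|_1$. Summing over $k\ge j$ yields
$$s_j(\nu)\le\sum_ks_k(\nu_k)+54\sum_k\frac{\|\nu_k\|_1}{L_k}+\frac{36\|\nu\|_1}{L_j}.$$
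For an arbitrary decomposition, merge the first $j$ terms into a single term $\nu'_j$ and use $s_j(\nu_j')\le\|\nu_j'\|_1\le L_j\sum_{i\le j}\|\nu_i\|_1/L_i$. This proves (4.6).

For fixed $\nu$, we have $\Phi_j\nu\to\nu$. For large $j$, the set $\mathcal G_j$ contains a function equal to the sign of $\nu$ on its support. So $s_j(\nu)\to\|\nu\|_1$, and (4.6) shows that $q(\nu)=0$ only for $\nu=0$. The first assertion now follows from the Aoki-Rolewicz theorem.

By Lemma 4.4, the numbers $s_k(\mu-\mu')$ and $[\Phi_k\mu-\Phi_k\mu']_k$ differ by at most $36/L_k$. This gives (4.4). Together with (4.6) it gives (4.5), since $566/2500+108/512<1/2$. □

From now on, $X$ is the completion of $(\mathcal M,q)$, with an equivalent $p$-norm, and $A_*$ is the closure of $\Delta$ in $X$. By (4.4),
$$q(\delta_u-\delta_v)\le\Lambda_k\,d_{k-1}(u,v)+38/L_k\qquad(k\ge1).\tag{4.7}$$
Hence $u\mapsto\delta_u$ is a continuous map from $\Omega$ to $A_*$.

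**Proposition 4.6.** *The set $A_*$ is compact and convex, and it satisfies $(E_1)$.*

*Proof.* A volume estimate gives a $\rho_k$-net $F$ of $(\Omega,d_k)$ with
$$\log|F|\le8M_k\log(3/\rho_k)\le16N_k^{17}.$$
Let $\mu\in\Delta$. By (4.2), the support of $\Phi_k\mu$ lies within $2\rho_k$ of at most $N_k$ points of $F$. Move its mass to these points, and round the masses down to multiples of $1/(N_kL_k)$. By (4.3), this changes $\Phi_k\mu$ by at most $3/L_k$ in the seminorm $[\cdot]_k$.

There are at most $\big(|F|(N_kL_k+1)\big)^{N_k}\le\exp(N_k^{19})$ possible results. If $\mu$ and $\mu'$ give the same result, then $q(\mu-\mu')\le44/L_k$ by (4.4). Hence, with a constant $C$ independent of $k$,
$$\operatorname{cov}(A_*,C/L_k)\le\exp\big(2^{19L_k}\big).$$
Since $L_{k+1}=2L_k$, this is $(E_1)$. The set $A_*$ is closed, convex and totally bounded, and $X$ is complete. □

### 4.3 Failure of convergence

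In the next two theorems, $Z=\mathbb R$, $P\equiv[0,\infty)$, $f\equiv\{0\}$, and $T$ is a constant singleton. Thus $S=\tilde K$ and $S_n=\tilde K_n$.

**Theorem 4.7.** *The problem on $A_*$ with $K(x)=\{x/2\}$ has the unique solution $0$, but it has no approximating sequence of finite-dimensional constraint maps. The set $A_*$ is neither an AR nor locally convex.*

*Proof.* Suppose that such a sequence exists. By Michael's selection theorem, $x\mapsto x/2$ is then a uniform limit of continuous maps $\phi:A_*\to A_*$, each with range in a finite-dimensional subspace.

Take one such $\phi$, with range in an $n$-dimensional subspace. Its range has arbitrarily fine finite partitions of unity $(\psi_i)$ with at most $n+1$ nonzero terms at each point. Choose $\mu_i\in\Delta$ close to the support of $\psi_i$, and put
$$\mu_u=\sum_i\psi_i(\phi(\delta_u))\,\mu_i\qquad(u\in\Omega).$$
Since $n$ is fixed, $\mu_u$ can be made uniformly as close to $\phi(\delta_u)$ as we wish. We thus obtain a finite set $V\subset\Omega$ and a continuous map $u\mapsto\mu_u\in\Delta(V)$ with $q(\mu_u-\delta_u/2)\le1/2500$.

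The function $\varphi_u=(1-2d_0(\cdot,u)/\gamma_0)_+$ belongs to $\mathcal G_1$. Since $\Phi_1(\delta_u/2)=\delta_u/2$, (4.5) gives $\int\varphi_u\,d\Phi_1\mu_u>0$. Let $\lambda_u$ be the measure $\varphi_u\,\Phi_1\mu_u$, normalized to mass $1$.

The map $\Phi_1$ is continuous on $\Delta(V)$. Indeed, where $\mu(v)>0$ the product $\Theta_1^\mu(v)$ converges locally uniformly, because $\theta_j^\mu(v)\ge1-L_j^{-1}\log_2(1/\mu(v))$. Where $\mu(v)=0$, continuity follows from $0\le\Phi_1\mu\le\mu$.

So $u\mapsto\lambda_u$ is continuous. The support of $\lambda_u$ is thin and lies within $\gamma_0/2$ of $u$. This contradicts Proposition 4.3.

Now suppose that $A_*$ is an AR. It is then a retract of the Hilbert cube, so its identity is a uniform limit of maps factoring through finite-dimensional cubes. A map from such a cube to $A_*$ is a uniform limit of piecewise affine maps into $A_*$. Dividing by $2$ gives maps $\phi$ as above, which we have just excluded. By Lemma 2.2, $A_*$ is not locally convex either. □

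**Theorem 4.8.** *The problem on $A_*$ with $K\equiv A_*$ has an approximating sequence for which $(H_g)$ holds but $S\not\subset\liminf S_n$.*

*Proof.* Here $S=A_*$, and $(H_g)$ holds for every approximating sequence because $S_n=\tilde K_n$.

Given $n$, choose a finite set $F\subset\Omega$ such that $\Delta(F)$ is $1/n$-dense in $A_*$. Let $k$ be large. For each $w\in F$, form a set $V_w$ of $4N_k$ points by replacing the coordinate $w_k$ of a representative with standard basis vectors of $\mathbb C^{2M_k}$. Use no basis vector twice. Distinct points of $V=\bigcup V_w$ then have $d_k$-distance at least $\sqrt2$. By (4.7), $q(\delta_v-\delta_w)\le38/L_k$ for $v\in V_w$.

Let $r:A_*\to\Delta(V)$ be a retraction onto this simplex. Let $\chi:[0,1]\to[0,1]$ be continuous, with $\chi=1$ on $[0,1/(4N_k)]$ and $\chi=0$ on $[1/(2N_k),1]$. Define the constraint map
$$K_n(x)=\operatorname{conv}\Big(\{0\}\cup\big\{\chi\big(r(x)(v)\big)\,\delta_v:\ v\in V\big\}\Big).$$
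For every $x$, each $V_w$ contains a point $v$ with $r(x)(v)\le1/(4N_k)$, and then $\delta_v\in K_n(x)$. So every point of $\Delta(F)$ is within $C|F|^{1/p}/L_k$ of $K_n(x)$. Taking $k$ large enough makes $(K_n)$ an approximating sequence.

A fixed point $\mu$ of $K_n$ belongs to $\Delta(V)$ and satisfies $\mu(v)\le\chi(\mu(v))$. Hence all its atoms are smaller than $1/(2N_k)$.

Suppose that $q(\mu-\delta_u)\le1/2500$ for some $u\in\Omega$. Testing (4.5) on the constant function $1$ gives $\|\mu\|_1\ge\|\Phi_1\mu\|_1>1/2$. Thus $\theta_k^\mu(v)>0$ for some $v\in V$, and (4.2) gives $\mu(v)>1/(2N_k)$, a contradiction. So no $\delta_u$ belongs to $\liminf S_n$. □

Since $(E_1)$ implies $(E_\beta)$ for every $\beta\ge1$, the results of Sections 3 and 4 combine as follows.

**Corollary 4.9.** *Let $0<p<1$ and $\beta>0$. Each of the following statements holds for all nonempty compact convex subsets $A$ of $p$-Banach spaces satisfying $(E_\beta)$ if and only if $\beta<1$.*

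(i) *$A$ is locally convex.*

(ii) *$A$ is an absolute retract.*

(iii) *Every (GSVQEP) on $A$ with continuous data has an approximating sequence of finite-dimensional constraint maps with $S_n\to S$.*

(iv) *For every (GSVQEP) on $A$ with continuous data and constant constraint map, and for every approximating sequence, $(H_g)$ is equivalent to $S_n\to S$.*

**Remark 4.10.** As in [3], the approximating constraint maps are defined on all of $A$. The threshold is exact on the scale of the conditions $(E_\beta)$. We do not know whether $\log\log\operatorname{cov}(A,\varepsilon)=o(1/\varepsilon)$ already implies (ii), or whether an example satisfying $(E_1)$ can be placed in $L_p$.
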